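# Descent on the Projected Bellman Error Can Need Exponentially Wider Networks than TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference methods make policy evaluation converge with smooth nonlinear approximators by descending the mean squared projected Bellman error (MSPBE). We show that this objective can remove the benefit of nonlinearity. We give an on-policy problem with Gaussian states in $\mathbb R^d$ on which TD(0), using one sine neuron and polynomially many transitions, reaches squared error $O(d^{-2})$. On the same problem, take any two-layer sine network with at most $e^{d/10}$ parameters, output weights of bounded $\ell_1$ norm, and a random initialization with small output. With high probability, every small-step descent method on the MSPBE stays nearly as inaccurate as the zero function, however long it runs. The same holds for the variance reduced algorithm nPD-VR, given enough data and small step sizes. The cause is a barrier in the MSPBE whose height is independent of width and dimension. We also prove such a barrier for erf and smoothed ReLU networks with bounded weights and any single-index reward, when the relevant coordinate is reversible and the others follow independent linear Gaussian dynamics.

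## 1 Introduction

Temporal-difference (TD) learning can diverge when the value function is parametrized nonlinearly [1]. Maei et al. [2] addressed this by minimizing the MSPBE, the squared norm of the Bellman error after projection onto the tangent space of the model. Wai, Hong, Yang, Wang and Tang [3] wrote the empirical MSPBE as a finite-sum primal-dual problem. Their algorithm, nPD-VR, finds an $\epsilon$-stationary point on $m$ transitions with $O(m/\epsilon)$ gradient evaluations.

These guarantees concern the objective. The motivation in [3], however, is to use rich models such as neural networks, whose advantage over a linear model is that they learn their features. We ask whether MSPBE minimization keeps this advantage, and show that it can lose it almost entirely. Our contributions are as follows.

- We construct a problem that TD(0) solves with one sine neuron in polynomial time (Theorem 1). On this problem, small-step descent on the MSPBE fails for sine networks with up to $e^{d/10}$ parameters and bounded output weights, started at random with small output (Theorem 2). The failure is permanent, although the objective is close to zero throughout.
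- We prove the same failure for nPD-VR on a long enough trajectory, with small step sizes (Theorem 3).
- We show that the obstruction is not specific to this example (Theorem 4). For a family of activations and product dynamics, and with bounded weights, descent with $o(d^k)$ parameters fails on every single-index reward that is orthogonal to the polynomials of degree below $k$.

**Related Work** Later rates for the nonlinear MSPBE [4, 5, 6] also concern stationarity. Semi-gradient TD has been analyzed on reversible chains [7], for homogeneous or well-conditioned models [8], and for wide networks in lazy and mean-field regimes [9, 10, 11, 12]. Li et al. [13] study feature evolution under TD. We know of no earlier lower bound on the network size needed by MSPBE descent.

Several ideas that we use come from other areas. Minimizing the norm of a vector field is known to make unstable equilibria attractive [14]. Single-index targets and their information exponent are standard tools for studying feature learning [15], and Lemma 2 is the usual dimension argument against fixed features [16, 17]. Adding an easy component that leads gradient descent to a hard one is a known way to separate networks from kernels [18]. The localization in Lemma 1 is the IMS formula from spectral theory [19].

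**Organization** §2 defines the model and §3 the algorithms. §4 states the results and reduces them to six lemmas, which are proved in the supplementary material.

## 2 Markov Reward Process and Nonlinear Function Approximation

A fixed policy $\pi$ induces a Markov operator $P$ on $\mathbb R^d$ and a reward $r(s)$. The stationary distribution is $\mathcal N(0,I_d)$ throughout. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. For a discount $\gamma\in[0,1)$, let $A=I-\gamma P$. The value function is $V^\pi=A^{-1}r$, and
$$
(1-\gamma)\|f\|^2\le\langle f,Af\rangle\le2\|f\|^2 .
$$

### 2.1 Two-Layer Networks and the MSPBE

A network of width $M$ has $p=M(d+1)$ parameters:
$$
V_\theta(s)=\sum_{j=1}^M a_j\,\sigma(w_j\cdot s),\qquad \Theta=\{\theta=(a,w):\ \|a\|_1\le R,\ |w_j|\le B\ \ \forall j\}.
$$
Its relative error is $\mathrm{Err}(\theta)=\|V_\theta-V^\pi\|^2/\|V^\pi\|^2$. The zero function has relative error $1$.

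Let $\delta_\theta=r-AV_\theta$ be the Bellman error. A direction $y\in\mathbb R^p$ gives a tangent function $T_y=y\cdot\nabla_\theta V_\theta$. Let $\Pi_\theta$ be the orthogonal projection onto these functions. Following [2, 3], define
$$
J(\theta)=\sup_y\Big\{\langle\delta_\theta,T_y\rangle-\tfrac12\|T_y\|^2-\tfrac\lambda2|y|^2\Big\}. \tag{1}
$$
For $\lambda=0$ this is the MSPBE, $\frac12\|\Pi_\theta\delta_\theta\|^2$. We allow any $\lambda\in[0,1/M]$, since a ridge term is a common remedy for a singular Gram matrix. Optimizing the length of $y$ gives, whenever the denominator is nonzero,
$$
\frac{\langle\delta_\theta,T_y\rangle^2}{2(\|T_y\|^2+|y|^2/M)}\ \le\ J(\theta)\ \le\ \tfrac12\|\Pi_\theta\delta_\theta\|^2 . \tag{2}
$$

## 3 Policy Evaluation with Nonlinear Approximation

Let $s_1,s_2,\dots$ be a stationary trajectory, and put $\delta_i(\theta)=r(s_i)+\gamma V_\theta(s_{i+1})-V_\theta(s_i)$. Projected TD(0) is
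$$
\theta^{(i)}=\mathcal P_\Theta\big\{\theta^{(i-1)}+\alpha\,\delta_i(\theta^{(i-1)})\,\nabla_\theta V_{\theta^{(i-1)}}(s_i)\big\}. \tag{3}
$$

Our lower bounds for the MSPBE use only the following property of an algorithm.

**Definition 1.** An *$(\eta,\epsilon)$-path* is a sequence $\theta^{(0)},\theta^{(1)},\dots$ in $\Theta$ such that $J(\theta^{(k)})\le\eta$ and $\|V_{\theta^{(k+1)}}-V_{\theta^{(k)}}\|\le\epsilon$ for all $k$.

If $J(\theta^{(0)})\le\eta$, this includes every method that takes small steps and does not increase $J$, whatever derivatives or preconditioners it uses. By sampling a curve finely, it also includes the projected gradient flow of $J$, which is the limiting dynamics of nonlinear GTD2 and TDC [2].

The algorithm of [3] is stochastic and is not monotone, so we treat it separately. Define
$$
\mathcal L_i(\theta,y)=\delta_i(\theta)T_y(s_i)-\tfrac12T_y(s_i)^2-\tfrac\lambda2|y|^2,\qquad
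\mathcal L=\frac1m\sum_{i=1}^m\mathcal L_i,\qquad \hat J(\theta)=\sup_y\mathcal L(\theta,y).
$$
Then (2) holds for $\hat J$, with the empirical inner product $\langle\cdot,\cdot\rangle_m$ and the sampled errors $\delta_i$.

---

**Algorithm 1** nPD-VR [3] on a compact convex set $\Theta'\subseteq\Theta$.

1. Set $Z^{(0)}=(\theta^{(0)},0)$, and store $Z_i=Z^{(0)}$ for $i=1,\dots,m$.
2. For $k=0,1,\dots$, with $Z^{(k)}=(\theta^{(k)},y^{(k)})$:
   - Draw $i,j$ independently and uniformly from $\{1,\dots,m\}$.
   - Compute $(\mathsf G_\theta,\mathsf G_y)=\nabla\mathcal L_i(Z^{(k)})-\nabla\mathcal L_i(Z_i)+\frac1m\sum_l\nabla\mathcal L_l(Z_l)$.
   - Set $\theta^{(k+1)}=\mathcal P_{\Theta'}\{\theta^{(k)}-\beta\mathsf G_\theta\}$, $\ y^{(k+1)}=y^{(k)}+\alpha\mathsf G_y$, and $Z_j=Z^{(k)}$.

---

## 4 Convergence Analysis

All results use the same kind of initialization.

**Assumption 1.** The $w_j^{(0)}$ are uniform on the unit sphere, independent of each other and of the trajectory. The output weights are deterministic, with $\|a^{(0)}\|_1\le1/d$.

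The first three theorems concern the following problem. Here $u$ is an unknown unit vector and $z=u\cdot s$.

**Assumption 2.** The constants $\gamma,\rho\in[0,1)$ and $R\ge3$ are fixed, $\sigma=\sin$, and $B=d$. The transitions are $s'\sim\mathcal N(\rho s,(1-\rho^2)I_d)$. With $\Omega=\sqrt d$ and $\Lambda=\sqrt{d/3}$, the reward is
$$
r(s)=\sin(\Omega z)+\frac{g(z)}d,\qquad g(z)=(3\Lambda z-\Lambda^3z^3)\,e^{-(\Lambda^2-1)z^2/2}.
$$

For $d\ge6$, the function $g$ is bounded by an absolute constant. Its role is to give a weak signal at every frequency between $0$ and $\Omega$.

Write $S_w(s)=\sin(w\cdot s)$, $w^\star=\Omega u$ and $K(\xi)=e^{-|\xi|^2/2}$. The operator $P$ is self-adjoint, and
$$
2\langle S_w,S_{w'}\rangle=K(w-w')-K(w+w'),\qquad PS_w=e^{-(1-\rho^2)|w|^2/2}S_{\rho w}. \tag{4}
$$
Hence $\|V^\pi-S_{w^\star}\|=O(1/d)$ and $\|V^\pi\|^2=\frac12+O(1/d)$. Asymptotic notation refers to $d\to\infty$ and is uniform in $M$ and $u$.

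The last theorem concerns a wider class of problems.

**Assumption 3.** The constants $\gamma$ and $R,B\ge1$ are fixed.

- The activation is smooth, it and its derivatives grow at most polynomially, and $\sigma''(t)=\kappa\sigma(t)-bt\sigma'(t)$ for some $\kappa\in\mathbb R$ and $b\ge0$.
- The state is $s=zu+x$ with $x\perp u$. The coordinate $z$ follows a fixed kernel that is reversible for $\mathcal N(0,1)$. Independently, $x'\sim\mathcal N(Qx,I-QQ^\top)$ on $u^\perp$, where $Q$ is any matrix of norm at most $1$.

Examples of such activations are $\sin(t+t_0)$, $\operatorname{erf}(t/\sqrt2)$, and the smoothed ReLU $\mathbb E(t+G)_+$ with $G\sim\mathcal N(0,1)$.

**Summary of Main Results**

**Theorem 1.** *Under Assumptions 1 and 2, let $M=1$ and $a^{(0)}=0$. There are a constant step size $\alpha=d^{-O(1)}$ and a number of steps $N=d^{O(1)}$, neither depending on $u$, such that TD(0) satisfies $\mathrm{Err}(\theta^{(N)})=O(d^{-2})$ with probability $1-o(1)$.*

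**Theorem 2.** *Under Assumptions 1 and 2, fix $\epsilon\in(0,\frac14]$. There is $\eta=\eta(\epsilon,R)>0$ such that the following hold for large $d$.*

*(a) For every width, every $(\eta,\epsilon)$-path from $\theta^{(0)}$ has $\mathrm{Err}(\theta^{(k)})\ge1-2\epsilon$ for all $k$.*

*(b) If $p\le e^{d/10}$, then $J(\theta^{(0)})\le1/d<\eta$ with probability $1-o(1)$.*

**Theorem 3.** *In the setting of Theorem 2, let $p\le e^{d/10}$ and $m\ge d^4p$. With probability $1-o(1)$ over the data and initialization, the following holds.*

*Let $\Theta'\subseteq\Theta$ be any compact convex set containing $\theta^{(0)}$ on which $\mathcal L$ is strongly concave in $y$. (If $\lambda>0$, one may take $\Theta'=\Theta$.) There is $c_0>0$, depending on $\mathcal L$, $\Theta'$ and $\epsilon$, such that for $\alpha\le c_0$ and $\beta\le c_0\alpha$, Algorithm 1 satisfies*
$$
\hat J(\theta^{(k)})\le d^{-1/2}\quad\text{and}\quad\mathrm{Err}(\theta^{(k)})\ge1-2\epsilon\qquad\text{for all }k\ge0
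$$
*with probability at least $1-2d^{-1/2}$.*

**Theorem 4.** *Under Assumptions 1 and 3, fix $r_0\in L^2(\mathcal N(0,1))$. For every small enough $\epsilon>0$ there is $\eta>0$, independent of $d$, $M$ and $Q$, such that the following hold for large $d$ and every reward with $\|r-r_0(z)\|\le\eta$.*

*(a) Every $(\eta,\epsilon)$-path from $\theta^{(0)}$ stays in $\{\theta:\|V_\theta\|<\epsilon\}$.*

*(b) If $r_0$ is orthogonal to the polynomials of degree below $k$ and $p=o(d^k)$, then $J(\theta^{(0)})\le\eta$ with probability $1-o(1)$.*

**Comparison to Prior Work** These theorems are consistent with the convergence results of [2–6]. They show that neither stationarity nor a near-zero MSPBE implies an accurate value function, even on a problem that TD(0) solves. The thresholds $e^{d/10}$ and $d^k$ come from the dimension argument that limits linear models with features chosen independently of $u$. On these problems, MSPBE descent is therefore subject to the same lower bound as a linear method.

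For one fixed model, it is not surprising that a zero of the TD update attracts the descent of its norm [14]. That observation is local, and its constants depend on the model. An exponentially wide network could still have a low route to the solution, using cancellations among its neurons. Our main step is to exclude all such routes.

### 4.1 Proof Outline

One neuron illustrates the mechanism. Take $\gamma=0$, ignore $g$, optimize $a$, and let $\xi=w-w^\star$ be of moderate size. The relative error is about $1-e^{-|\xi|^2}$, which decreases all the way to $\xi=0$. The MSPBE is about $\frac14|\xi|^2e^{-|\xi|^2}$, which peaks at $|\xi|=1$. From farther away, reducing the MSPBE moves the neuron away from the target.

**Key Lemmas** The first five lemmas are under Assumption 2, except where stated. We measure progress by
$$
c(\theta)=2\langle V_\theta,S_{w^\star}\rangle .
$$

**Lemma 1.** *For $\epsilon\in(0,\frac14]$ there is $C_0=C_0(\epsilon,R)\ge1$ with the following property for large $d$ and all $M$. Every $\theta\in\Theta$ with $\epsilon\le c(\theta)\le1-\epsilon$ has a direction $y$ such that*
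$$
\langle\delta_\theta,T_y\rangle\ge\epsilon/8,\qquad \|T_y\|^2+|y|^2/M\le C_0 .
$$

Set $\eta=\epsilon^2/(2048C_0)$. By (2), $J>\eta$ on this band. The next lemma shows that the initialization lies below the barrier.

**Lemma 2.** *Under Assumption 1 alone, let $f_u(s)=f(u\cdot s)$ be square integrable. For independent uniform unit vectors $v,v'$,*
$$
\mathbb E\|\Pi_{\theta^{(0)}}f_u\|^2\le\big(p\,\mathbb E\langle f_v,f_{v'}\rangle^2\big)^{1/2}. \tag{5}
$$
*If Assumption 2 also holds and $p\le e^{d/10}$, then $\mathbb EJ(\theta^{(0)})=O(d^{-2})$. If moreover $m\ge d^4p$, then $\mathbb E\hat J(\theta^{(0)})=O(d^{-2})$.*

Two further lemmas transfer the barrier to Algorithm 1.

**Lemma 3.** *If $m\ge d^4$, then with probability $1-o(1)$, $\hat J(\theta)>\eta$ for all $\theta\in\Theta$ with $\epsilon\le c(\theta)\le1-\epsilon$.*

**Lemma 4.** *Fix the data, $\theta^{(0)}$, and a set $\Theta'$ as in Theorem 3. For small enough $c_0$, $\alpha\le c_0$, $\beta\le c_0\alpha$ and $t\in(0,1]$, Algorithm 1 has the following property with probability at least $1-2\hat J(\theta^{(0)})/t$: for all $k$, $\hat J(\theta^{(k)})\le t$ and $\|V_{\theta^{(k+1)}}-V_{\theta^{(k)}}\|\le\epsilon$.*

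Since $A$ is self-adjoint, the mean TD update is $-\nabla\mathcal E$ [7], where
$$
\mathcal E(\theta)=\tfrac12\langle V_\theta,AV_\theta\rangle-\langle r,V_\theta\rangle .
$$

**Lemma 5.** *Let $M=1$. For every $C_1$ there is $C_2\ge1$ such that the following holds for large $d$. If $\theta\in\Theta$ and $\mathcal E(\theta)\le-d^{-C_1}$, then $\theta$ is at distance at least $\frac12$ from $\partial\Theta$. If also $|\nabla\mathcal E(\theta)|\le d^{-C_2}$, then $\|V_\theta-V^\pi\|=O(1/d)$.*

**Lemma 6.** *Under Assumption 3, fix $r_0$. For every small enough $\epsilon>0$ there is $\eta\in(0,1]$, independent of $d$, $M$ and $Q$, such that $J(\theta)>\eta$ whenever $\theta\in\Theta$, $\epsilon\le\|V_\theta\|\le2\epsilon$ and $\|r-r_0(z)\|\le\eta$.*

**Proof of Theorems 2 and 3** Initially $c(\theta^{(0)})=O(1/d)$. A step of an $(\eta,\epsilon)$-path changes $c$ by at most $\sqrt2\epsilon<1-2\epsilon$, so it cannot jump over the band. By Lemma 1 it cannot land in the band. Thus $c<\epsilon$ along the path. Since $\|S_{w^\star}\|^2\le\frac12$,
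$$
\|V^\pi-V_\theta\|^2\ge2\langle V^\pi-V_\theta,S_{w^\star}\rangle^2\ge\tfrac12(1-\epsilon)^2-O(1/d).
$$
This proves Theorem 2(a). Part (b) follows from Lemma 2 and Markov's inequality.

For Theorem 3, with probability $1-o(1)$ the conclusion of Lemma 3 holds and $\hat J(\theta^{(0)})\le1/d$. Apply Lemma 4 with $t=d^{-1/2}<\eta$, and repeat the argument above. ∎

**Proof of Theorem 4** We have $\|V_{\theta^{(0)}}\|=O(1/d)$. By Lemma 6, a path can neither enter nor jump over the set $\{\epsilon\le\|V_\theta\|\le2\epsilon\}$. This proves (a).

For (b), take $f=r_0$ in (5). The Hermite expansion gives $|\langle f_v,f_{v'}\rangle|\le\|r_0\|^2|v\cdot v'|^k$, and $\mathbb E|v\cdot v'|^{2k}=O(d^{-k})$. So the right side of (5) is $o(1)$. By (2), $J(\theta^{(0)})\le\frac12(\eta+o(1))^2\le\eta$ with probability $1-o(1)$. ∎

Theorem 1 is derived from Lemma 5 in Section D.

## 5 Conclusions and Extensions

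The MSPBE can be reduced either by fitting the value function or by turning the tangent space away from the error. We have shown that the second option can trap descent, even in exponentially wide networks. The effect occurs at every discount, including $\gamma=0$, so it is separate from the instability of bootstrapping.

The lower bounds require bounded output weights and small steps. They do not cover methods that let the MSPBE rise above the barrier, or objectives with a separately parametrized dual network [20, 21]. It remains open whether those objectives have a similar barrier, and whether the results extend to deep networks and general activations.

## References

[1] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

[2] H. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver and R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*, 2009.

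[3] H.-T. Wai, M. Hong, Z. Yang, Z. Wang and K. Tang. Variance reduced policy evaluation with smooth function approximation. *NeurIPS*, 2019.

[4] S. Qiu, Z. Yang, X. Wei, J. Ye and Z. Wang. Single-timescale stochastic nonconvex-concave optimization for smooth nonlinear TD learning. Preprint, 2020.

[5] T. Xu and Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. *AISTATS*, 2021.

[6] Y. Wang, S. Zou and Y. Zhou. Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. *NeurIPS*, 2021.

[7] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.

[8] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[9] Q. Cai, Z. Yang, J. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.

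[10] A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.

[11] Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.

[12] H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.

[13] S. Li, D. Zhang, D. Zou and W. Zhang. On the feature evolution of temporal difference learning. arXiv:2611.04158.

[14] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of $n$-player differentiable games. *ICML*, 2018.

[15] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[16] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

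[17] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[18] E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021.

[19] H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[20] B. Dai et al. SBEED: convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

[21] A. Patterson, A. White and M. White. A generalized projected Bellman error for off-policy value estimation in reinforcement learning. *JMLR*, 2022.

[22] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR*, 2021.

[23] J. Souček and V. Souček. Morse–Sard theorem for real-analytic functions. *Comment. Math. Univ. Carolinae*, 1972.

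# Supplementary Material

## A Proof of Lemma 1

Describe the network by the signed measure $\nu$ that puts mass $a_j$ at $w_j-w^\star$ and mass $-a_j$ at $-w_j-w^\star$, for each $j$. Its total variation is at most $2R$. By (4),
$$
2\langle V_\theta,S_{w^\star+\xi}\rangle=\int K(\xi-\xi')\,\nu(d\xi'),\qquad c:=c(\theta)=\int K\,d\nu . \tag{6}
$$

**The direction.** For a function of $\xi$, define $D\phi=(1-|\xi|^2)\phi-\xi\cdot\nabla_\xi\phi$. Then
$$
D\,K(\xi-\xi')=(1-\xi\cdot\xi')K(\xi-\xi'). \tag{7}
$$
With $w=w^\star+\xi$, put
$$
U_\xi(s)=DS_{w^\star+\xi}(s)=(1-|\xi|^2)\sin(w\cdot s)-(\xi\cdot s)\cos(w\cdot s).
$$
Fix a constant $\ell\ge2$, to be chosen below. Let $\chi(\xi)$ equal $1$ for $|\xi|\le\ell$, equal $0$ for $|\xi|\ge\ell^2$, and equal $2-\log|\xi|/\log\ell$ in between. Set
$$
T=\int\chi(\xi)^2\,U_\xi\,\nu(d\xi). \tag{8}
$$

This is a tangent function $T_y$. The atom $\xi=\pm w_j-w^\star$ contributes $a_j\chi^2(1-|\xi|^2)$ to the $a_j$-coordinate of $y$, and $\mp\chi^2\xi$ to its $w_j$-coordinate. Since $\|U_\xi\|\le1+\ell^2+\ell^4$ on the support of $\chi$, we have $\|T\|^2+|y|^2/M\le C_0$ for a constant depending only on $\ell$ and $R$.

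**The reward and next-state terms.** On the support of $\chi$, $|w^\star+\xi|\ge\Omega-\ell^2$. Applying $D$ to the second identity in (4) gives $\|PT\|=o(1)$. Hence $\langle PV_\theta,T\rangle=\langle V_\theta,PT\rangle=o(1)$. Also $\langle g/d,T\rangle=o(1)$.

By (4) and (7), $2\langle S_{w^\star},U_\xi\rangle=K(\xi)+o(1)$ uniformly on this support. Since $K\le e^{-\ell^2/2}$ wherever $\chi\ne1$,
$$
2\langle r+\gamma PV_\theta,T\rangle\ge c-2Re^{-\ell^2/2}-o(1). \tag{9}
$$

**The network term.** Write $\chi=\chi(\xi)$ and $\chi'=\chi(\xi')$. By (6), (7) and symmetrization in $(\xi,\xi')$,
$$
2\langle V_\theta,T\rangle=\iint\Big[\chi\chi'+\tfrac12(\chi-\chi')^2\Big](1-\xi\cdot\xi')K(\xi-\xi')\,\nu(d\xi)\,\nu(d\xi'). \tag{10}
$$

Let $h(s)=\int\chi(\xi)e^{i\xi\cdot s}\,\nu(d\xi)$. The part of (10) containing $\chi\chi'$ equals $\mathbb E|h|^2-\mathbb E|\nabla h|^2$. By the Gaussian Poincaré inequality, it is at most
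$$
|\mathbb Eh|^2=\Big(\int\chi K\,d\nu\Big)^2\le c^2+8R^2e^{-\ell^2/2}.
$$
This bound accounts for all cancellations among the neurons.

For the other part, let $t=\max(|\xi|,\ell)$ and $t'=\max(|\xi'|,\ell)$. The inequality $|\log(t/t')|\le|t-t'|/\sqrt{tt'}$ gives
$$
(\chi-\chi')^2\le\frac{|\xi-\xi'|^2}{tt'\log^2\ell}.
$$
Moreover $|1-\xi\cdot\xi'|\le2tt'$ and $|\xi-\xi'|^2K(\xi-\xi')\le2/e$. So this part is at most $3R^2/\log^2\ell$.

Combining these bounds with (9),
$$
2\langle\delta_\theta,T\rangle\ge c(1-c)-(2R+8R^2)e^{-\ell^2/2}-\frac{3R^2}{\log^2\ell}-o(1).
$$
On the band, $c(1-c)\ge\epsilon/2$. Choose $\ell=\ell(\epsilon,R)$ so that the two explicit error terms sum to at most $\epsilon/8$. For large $d$, the right side is at least $\epsilon/4$. ∎

## B Proof of Lemma 2

By rotation invariance of the initialization, the left side of (5) does not depend on $u$. We may therefore average over $u$. With $\Sigma=\mathbb E_v[f_v\otimes f_v]$,
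$$
\mathbb E_v\|\Pi_{\theta^{(0)}}f_v\|^2=\operatorname{tr}(\Pi_{\theta^{(0)}}\Sigma)\le\sqrt p\,\|\Sigma\|_{\rm HS},\qquad\|\Sigma\|_{\rm HS}^2=\mathbb E\langle f_v,f_{v'}\rangle^2 .
$$
This proves (5).

For $f_v=S_{\Omega v}$, (4) gives $|\langle f_v,f_{v'}\rangle|\le\frac12e^{-d(1-|v\cdot v'|)}$. Since $\Pr(|v\cdot v'|>\frac12)\le2e^{-d/8}$, we get $\mathbb E\langle f_v,f_{v'}\rangle^2\le e^{-d/8}$. Thus (5) is at most $e^{-d/80}$. Since $\delta_{\theta^{(0)}}=S_{w^\star}+O(1/d)$ pointwise, (2) gives the bound on $\mathbb EJ(\theta^{(0)})$.

The joint law of the trajectory and initialization is also rotation invariant. The same argument and Jensen's inequality give (5) for the empirical inner product. Correlations at lag $t$ are at most $\rho^t$, so
$$
\mathbb E\langle S_{\Omega v},S_{\Omega v'}\rangle_m^2\le e^{-d/8}+\frac{1+\rho}{(1-\rho)m}.
$$
For $m\ge d^4p$, the resulting bound is $O(d^{-2})$. Finally, $\delta_i(\theta^{(0)})=S_{w^\star}(s_i)+O(1/d)$ uniformly in $i$. ∎

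## C Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Use the direction (8). The empirical versions of $\langle\delta_\theta,T\rangle$ and $\|T\|^2$ are linear combinations of empirical means of
$$
r(s)U_\xi(s),\qquad S_w(s)U_\xi(s),\qquad S_w(s')U_\xi(s),\qquad U_\xi(s)U_{\xi'}(s),
$$
where $|w|\le d$ and $|\xi|,|\xi'|\le\ell^2$. The absolute values of the coefficients sum to $O(R^2)$, whatever the width. We show that these means converge uniformly.

All four functions are bounded by $C(1+|s|^2)$. By Gaussian tails and Markov's inequality, transitions with $\max(|s|,|s'|)>2\sqrt d$ contribute $o(1)$ uniformly, with probability $1-o(1)$. On the remaining transitions, the functions are bounded by $Cd$ and are $Cd^{3/2}$-Lipschitz in their parameters. A $d^{-2}$-net of the parameters has $e^{O(d\log d)}$ points.

We use the following inequality from [22]. Suppose a stationary chain has operator norm at most $\rho$ on mean-zero $L^2$ functions, and $|f|\le L$. Then an average of $n$ consecutive values of $f$ deviates from its mean by more than $t$ with probability at most
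$$
2\exp\Big(-\frac{1-\rho}{1+\rho}\cdot\frac{nt^2}{2L^2}\Big).
$$
The pairs $(s_i,s_{i+1})$ with $i$ even form such a chain, as do those with $i$ odd. For $t=d^{-1/4}$ and $m\ge d^4$, the bound is $\exp(-c'd^{3/2})$ for some $c'>0$. A union bound over the net proves uniform convergence.

Therefore, throughout the band, the empirical inner product is at least $\epsilon/16$, and $\|T\|_m^2+|y|^2/M\le2C_0$. By (2), $\hat J\ge\epsilon^2/(1024C_0)>\eta$. ∎

**Proof of Lemma 4.** Let $\mu>0$ be a strong concavity constant on $\Theta'$, and let $y^\star(\theta)$ maximize $\mathcal L(\theta,\cdot)$. Both $y^\star$ and $\hat J$ are smooth on $\Theta'$, and $\nabla\hat J(\theta)=\nabla_\theta\mathcal L(\theta,y^\star(\theta))$. Define
$$
e_k=|y^{(k)}-y^\star(\theta^{(k)})|^2,\qquad\Delta_k=\frac1m\sum_i|Z^{(k)}-Z_i|^2,\qquad\Phi_k=\hat J(\theta^{(k)})+\frac\mu2e_k+\Delta_k .
$$
Since $y^{(0)}=0$ and $\frac\mu2|y^\star|^2\le\hat J$, we have $\Phi_0\le2\hat J(\theta^{(0)})$.

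Stop the process when $\Phi_k>t$. Before then, the current and stored points lie in a fixed compact convex set, on which every $\nabla\mathcal L_i$ is bounded and Lipschitz. Below, $C$ depends only on $\mathcal L_1,\dots,\mathcal L_m$ and $\Theta'$, and expectations are conditional on the past.

The gradient estimates are unbiased, and
$$
\mathbb E|\mathsf G_\theta-\nabla\hat J(\theta^{(k)})|^2+\mathbb E|\mathsf G_y|^2\le C(e_k+\Delta_k).
$$
Put $X_k=|\theta^{(k+1)}-\theta^{(k)}|^2$. The projection step gives $\mathsf G_\theta\cdot(\theta^{(k+1)}-\theta^{(k)})\le-X_k/\beta$. For small step sizes, Young's inequality then yields
$$
\begin{aligned}
\mathbb E\hat J(\theta^{(k+1)})&\le\hat J(\theta^{(k)})-\tfrac1{2\beta}\mathbb EX_k+C\beta(e_k+\Delta_k),\\
\mathbb Ee_{k+1}&\le(1-\alpha\mu)e_k+C\alpha^2(e_k+\Delta_k)+\tfrac C\alpha\mathbb EX_k,\\
\mathbb E\Delta_{k+1}&\le\big(1-\tfrac1{2m}\big)\Delta_k+C\alpha^2(e_k+\Delta_k)+C\,\mathbb EX_k .
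\end{aligned}
$$
The first line uses smoothness of $\hat J$. The second uses strong concavity and the Lipschitz property of $y^\star$. The third uses that each stored point is replaced with probability $1/m$, independently of the step.

Adding the three lines with weights $1,\mu/2,1$ gives
$$
\mathbb E\Phi_{k+1}-\Phi_k\le\Big(\frac C\alpha-\frac1{2\beta}\Big)\mathbb EX_k+\Big(C\beta+C\alpha^2-\frac{\alpha\mu^2}2\Big)e_k+\Big(C\beta+C\alpha^2-\frac1{2m}\Big)\Delta_k .
$$
All three coefficients are negative for small $c_0$. The stopped process is thus a nonnegative supermartingale, and it ever exceeds $t$ with probability at most $\Phi_0/t$. Before stopping, $|\theta^{(k+1)}-\theta^{(k)}|\le C\beta$. Decreasing $c_0$ gives the bound on the steps of $V_\theta$. ∎

## D Proofs of Lemma 5 and Theorem 1

Write $w=\omega u+w_\perp$ and $\tau=|w|^2$. For one neuron, (4) and Gaussian integration by parts give $\mathcal E=\frac12a^2q(\tau)-aF(w)$, where
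$$
q(\tau)=e^{-\tau}(\sinh\tau-\gamma\sinh\rho\tau),\qquad F(w)=e^{-|w_\perp|^2/2}(\phi_0+\phi_1)(\omega),
$$
$$
\phi_0(\omega)=e^{-(\Omega^2+\omega^2)/2}\sinh(\Omega\omega),\qquad\phi_1(\omega)=9d^{-3}\omega^3e^{-3\omega^2/(2d)} .
$$

We need three facts about $q$.

1. $q\ge\frac{1-\gamma}2(1-e^{-2\tau})$, which is at least a constant times $\min(\tau,1)$.
2. For $\tau\ge d/4$, both $q-\frac12$ and $\tau q'$ are exponentially small in $d$.
3. $0\le\tau q'/q\le1$.

The first two follow directly from the formula. For the third, $q$ is the product of the nondecreasing functions $\frac12(1-e^{-2\tau})$ and $1-\gamma\sinh(\rho\tau)/\sinh\tau$. Also $q/\tau$ is nonincreasing, because
$$
2q=(1-\gamma)(1-e^{-2\tau})+\gamma(1-e^{-(1-\rho)\tau})(1+e^{-(1+\rho)\tau}).
$$

**Proof of Lemma 5.** By the symmetry $(a,w)\mapsto(-a,-w)$, assume $\omega\ge0$. The hypothesis gives
$$
0<a<2F/q,\qquad aF\ge d^{-C_1},\qquad F^2/(2q)\ge d^{-C_1}.
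$$
For $\omega\le1$, we have $F\le e^{-d/4}\omega+9d^{-3}\omega^3$, and $q$ is at least a constant times $\omega^2$. The third inequality therefore forces $\omega\ge d^{-O(1)}$. It follows that $q$, $F$ and $a$ are all at least $d^{-O(1)}$.

The lower bound on $F$ implies $|w|^2=O(d\log d)$. If $\omega\le\Omega/2$, then $F/q=o(1)$. Otherwise $F/q\le1+o(1)$. So $a\le2+o(1)$, which proves the claim about the boundary.

Let $\Psi=\log F-\frac12\log q$. Direct differentiation gives
$$
\partial_a\mathcal E=aq-F,\qquad\nabla_w\mathcal E=-aF\,\nabla\Psi+a\frac{q'}q(\partial_a\mathcal E)\,w .
$$
Hence $|\nabla\Psi|\le d^{O(1)}|\nabla\mathcal E|$, with an exponent depending only on $C_1$. We bound $\nabla\Psi$ from below.

- The component orthogonal to $u$ is $-(1+q'/q)w_\perp$.- Suppose $\omega\le\Omega/2$. Then $\phi_0/\phi_1$ is exponentially small, $\phi_0'\ge0$, and $\omega\phi_1'/\phi_1\ge9/4$. Thus $\omega\,\partial_\omega\Psi\ge9/4-o(1)-1\ge1$.
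- Suppose $\omega\ge\Omega/2$. Then $\phi_0'/\phi_0=\Omega-\omega$ up to an exponentially small error, and $\phi_1'/\phi_1=3(\Omega-\omega)(\Omega+\omega)/(d\omega)$. So $|\partial_\omega\Psi|\ge\frac3d|\Omega-\omega|$ up to an exponentially small error.

For large enough $C_2$, the condition $|\nabla\mathcal E|\le d^{-C_2}$ therefore implies $|w-w^\star|\le1/d$. Then $F$ and $q$ both equal $\frac12+O(1/d)$, so $a=1+O(1/d)$. This gives $\|V_\theta-S_{w^\star}\|=O(1/d)$. ∎

**Proof of Theorem 1.** We first reduce TD(0) to inexact gradient descent, and then apply Lemma 5.

*Reduction.* Group the updates into blocks of $n$, and let $h=n\alpha$. Fix a tolerance $\iota=d^{-O(1)}$ and a duration $t_{\max}=d^{O(1)}$. We claim that $h=d^{-O(1)}$ and $n=d^{O(1)}$ can be chosen so that the following holds with probability $1-o(1)$. Each of the first $\lceil t_{\max}/h\rceil$ blocks that starts at distance at least $\frac12$ from $\partial\Theta$ has the form
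$$
\theta^+=\theta-h(\nabla\mathcal E(\theta)+e),\qquad|e|\le\iota . \tag{11}
$$

All of the polynomially many states have norm at most $d$, with probability $1-o(1)$. On such states, the TD update is bounded, and Lipschitz in the parameters and states, with constant $d^{C}$ for an absolute $C$. For small $h$, the projection is therefore inactive, and freezing $\theta$ during a block changes the average update by at most $hd^{2C}\le\iota/2$.

Next, couple the block to a stationary copy that has an independent initial state and the same transition noise. Their distance contracts by $\rho$ at each step, so the two frozen averages differ by $d^{O(1)}/n$. The copy is independent of $\theta$. Its average update has mean $-\nabla\mathcal E(\theta)$ and variance $d^{O(1)}/n$. For a large enough polynomial $n$, Chebyshev's inequality and a union bound over the blocks prove (11).

The gradient of $\mathcal E$ is $d^{O(1)}$-Lipschitz on $\Theta$. So for small $h$, whenever $|\nabla\mathcal E(\theta)|\ge4\iota$, (11) gives
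$$
\mathcal E(\theta)-\mathcal E(\theta^+)\ge\tfrac h2|\nabla\mathcal E(\theta)|^2\ge\tfrac25|\nabla\mathcal E(\theta)|\,|\theta^+-\theta| . \tag{12}
$$

*Leaving the initialization.* With probability $1-o(1)$, $|u\cdot w^{(0)}|\ge1/d$. Then $\mathcal E(\theta^{(0)})=0$ and $|\nabla\mathcal E(\theta^{(0)})|=|F(w^{(0)})|\ge d^{-6}$. Hence $|\nabla\mathcal E|\ge d^{-6}/2$ on a ball around $\theta^{(0)}$ of radius $\varrho=d^{-O(1)}$.

If $4\iota\le d^{-6}/2$, then (12) shows that the iterates leave this ball within polynomial duration, with $\mathcal E\le-d^{-6}\varrho/5\le-d^{-C_1}$. The constant $C_1$ does not depend on $h$ or $\iota$. Take $C_2$ from Lemma 5, and set $4\iota=\min(d^{-C_2},d^{-6}/2)$.

*Convergence.* Let $\mathcal E^\star=-\frac12\langle V^\pi,AV^\pi\rangle=-\frac14+o(1)$. Then
$$
\mathcal E-\mathcal E^\star=\tfrac12\langle V_\theta-V^\pi,A(V_\theta-V^\pi)\rangle\ge0 .
$$
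By (12), within a further duration $d^{2C_2}$ some block starts with $|\nabla\mathcal E|\le d^{-C_2}$. Lemma 5 gives $\mathcal E-\mathcal E^\star=O(d^{-2})$ there.

Afterwards, $\mathcal E$ can increase only in a block that starts at another such point, and then only by $O(hd^{-2C_2})$. So $\mathcal E-\mathcal E^\star=O(d^{-2})$ until $t_{\max}$. All these blocks start away from $\partial\Theta$, by the choice of the initial ball and by Lemma 5. Choosing $t_{\max}$ larger than the two durations combined completes the proof. ∎

## E Proof of Lemma 6

Fix a small $\epsilon$ and suppose that no $\eta$ works. Then there is a sequence of instances and parameters, of arbitrary dimensions and widths, with
$$
\epsilon\le\|V_\theta\|\le2\epsilon,\qquad J(\theta)\to0,\qquad\|r-r_0(z)\|\to0 .
$$
Call a direction *bounded* if its $a_j$-coordinate is $O(|a_j|)$ and its $w_j$-coordinate is $O(1)$, uniformly in $j$. By (2), $\langle\delta_\theta,T_y\rangle\to0$ along bounded directions.

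**Step 1: the network ignores $x$ in the limit.** Let $\mathsf N=x\cdot\nabla_x-\Delta_x$ be the number operator in $x$, and let $w_j^\perp$ be the part of $w_j$ orthogonal to $u$. The differential equation for $\sigma$ gives
$$
\mathsf NV_\theta=\sum_ja_j\Big[\big((w_j^\perp+b|w_j^\perp|^2w_j)\cdot s\big)\sigma'(w_j\cdot s)-\kappa|w_j^\perp|^2\sigma(w_j\cdot s)\Big].
$$
This is the tangent function of a bounded direction, and it is orthogonal to $r_0(z)$.

Let $V_l$ be the component of $V_\theta$ of Hermite degree $l$ in $x$. Linear Gaussian dynamics preserve each such degree. With $v=\mathbb E[V_\theta\mid z]$, we obtain
$$
\langle AV_\theta,\mathsf NV_\theta\rangle=\sum_{l\ge1}l\,\langle AV_l,V_l\rangle\ge(1-\gamma)\|V_\theta-v\|^2 .
$$
Hence $\|V_\theta-v\|\to0$.

**Step 2: reduction to one variable.** Let $f_l(\tau)=\mathbb E\sigma^{(l)}(\sqrt\tau G)$ with $G\sim\mathcal N(0,1)$. Differentiating the equation for $\sigma$ and integrating by parts gives
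$$
(1+b\tau)f_{l+2}=(\kappa-lb)f_l,\qquad f_l'=\tfrac12f_{l+2}.
$$
Therefore
$$
f_l(\tau)=\sigma^{(l)}(0)\,\Gamma(\tau)(1+b\tau)^{-l/2},\qquad\Gamma(\tau)=\exp\int_0^\tau\frac{\kappa\,d\tau'}{2(1+b\tau')} .
$$
Since $\mathbb E[\sigma(w\cdot s)\mathrm{He}_l(z)]=(u\cdot w)^lf_l(|w|^2)$, it follows that $\mathbb E[\sigma(w\cdot s)\mid z]=\Gamma(|w|^2)\,\psi_{t(w)}(z)$, where
$$
t(w)=\frac{u\cdot w}{\sqrt{1+b|w|^2}},\qquad\psi_t=\sum_{l\ge0}\frac{\sigma^{(l)}(0)\,t^l}{l!}\mathrm{He}_l .
$$
This series converges in $L^2$ for all real $|t|<b^{-1/2}$, where $0^{-1/2}=\infty$. So it is analytic on the complex disc of that radius. On $|w|\le B$, we have $|t(w)|\le t_B:=B/\sqrt{1+bB^2}$, and both $\Gamma$ and $u\cdot\nabla t$ are bounded above and away from zero.

Thus $v=\int\psi_t\,\nu(dt)$ for a signed measure $\nu$ on $[-t_B,t_B]$ of total variation at most $CR$. Put
$$
H(t)=\langle r_0-Av,\psi_t\rangle .
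$$
Use two bounded directions: one with $a_j$-coordinates $\pm a_j$, and one with $w_j$-coordinates $\pm u$. Choose the signs so that the terms add. By Step 1, these give $\int(|H|+|H'|)\,d|\nu|\to0$.

Pass to a subsequence along which $\nu$ converges weakly. Then $v$ converges in $L^2$ and $H$ converges in $C^1$. Keeping the same names for the limits, we have $\epsilon\le\|v\|\le2\epsilon$, and $\nu$ is supported on $\{H=H'=0\}$. Integrating $H$ against $\nu$ gives
$$
\langle r_0,v\rangle=\langle v,Av\rangle>0 . \tag{13}
$$

**Step 3: no such limit is small.** By (13), $H_0(t)=\langle r_0,\psi_t\rangle$ is not identically zero. Choose a circle centered at $0$, with radius in $(t_B,b^{-1/2})$, on which $H_0$ does not vanish. Let $n_0$ be the number of zeros of $H_0$ inside it.

On this circle, $|H-H_0|\le C\epsilon$. For small $\epsilon$, Rouché's theorem shows that $H$ also has $n_0$ zeros inside. So $\nu$ is nonzero and has at most $n_0$ atoms. After splitting an atom if necessary, write $v=\sum_{i=1}^{n_0}\nu_i\psi_{t_i}$.

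The operator $A$ is self-adjoint on functions of $z$. Hence the real-analytic function
$$
(\nu_i,t_i)_{i\le n_0}\mapsto\tfrac12\langle v,Av\rangle-\langle r_0,v\rangle
$$
has partial derivatives $-H(t_i)$ and $-\nu_iH'(t_i)$. Our limit is a critical point of this function. By (13), its value is $-\frac12\langle v,Av\rangle\in[-4\epsilon^2,0)$.

A real-analytic function takes only finitely many values on the critical points in any compact subset of its domain [23]. Neither the function above nor the compact set $\{\sum_i|\nu_i|\le CR,\ |t_i|\le t_B\}$ depends on $\epsilon$. For small $\epsilon$, there is therefore no such critical value in $[-4\epsilon^2,0)$. This contradiction proves the lemma. ∎
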